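\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{An Elementary Proof of Global Optimality\\ in Distributed Low-rank Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit DGD+LOCAL, a form of distributed gradient descent for factoring a low-rank matrix whose columns are spread across a network. Zhu, Li, Yang, Tang, and Wakin showed that, with a constant stepsize and a random start, iterates that stay in a prescribed ball almost surely converge to a global minimizer on which all nodes agree. Their argument rests on {\L}ojasiewicz's theorem, the center-stable manifold theorem, and a classification of the critical points of the centralized problem. We give a short proof that uses none of these, only linear algebra, calculus, and basic facts about null sets. Its main step is an explicit gradient inequality, which a reflection symmetry carries from minimizers to saddle points. The proof also allows a larger stepsize and yields a convergence rate.
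\end{abstract}

\section{Introduction}

Writing a low-rank matrix as a product $UV^\T$ makes a fitting problem nonconvex, and a large literature explains why gradient methods often succeed anyway~\cite{chi}. The usual explanation has three parts. Bounded iterates converge, by {\L}ojasiewicz's theorem on analytic functions~\cite{loj,absil,attouch}. Their limit is almost never a \emph{strict saddle}, meaning a critical point with a direction of negative curvature, by the center-stable manifold theorem~\cite{lee,panageas}. Finally, a study of the landscape shows that all other critical points are optimal.

Zhu, Li, Yang, Tang, and Wakin~\cite{zhu} carried out this program for a matrix $Y=[Y_1\ \cdots\ Y_J]$ whose blocks are held by the $J$ nodes of a network. In their algorithm, a variant of distributed gradient descent~\cite{nedic} called DGD+LOCAL, node $j$ keeps a private block $V_j$ of $V$ and a copy $U^j$ of $U$, which it averages with its neighbors' copies. Their main result~\cite[Theorem~9]{zhu} gives exact consensus and global optimality with a constant stepsize. To prove it, they smoothly truncate the objective so that the general convergence theorems apply, classify the centralized critical points using~\cite{nouiehed,zhu17} and a rebalancing argument, and transfer the classification to the network.

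Later work streamlines parts of this route but keeps its foundations. Truncation is unnecessary if one quotes theorems for locally Lipschitz gradients~\cite{josz,musat}; these rely in turn on o-minimal geometry or on the graph transform. The landscape result has been extended to low-rank recovery~\cite{li}, again by transfer from the centralized problem.

In this paper we prove the theorem from first principles. Convergence comes from a gradient inequality with exponent $3/4$, which we prove by linear algebra. Saddle avoidance comes from one inequality between two trajectories, with no invariant manifold to construct. Negative curvature comes from one rank count, with no rebalancing and no separate treatment of degenerate critical points.

Several ingredients are borrowed, although we prove all that we use. The interpretation of DGD+LOCAL as gradient descent and the identity that forces consensus are from~\cite[Section~2.1 and Proposition~3]{zhu}; we apply the identity away from critical points as well. Passing from a gradient inequality to convergence and rates is standard~\cite{absil,attouch}. The two-trajectory inequality is the classical cone estimate from the Hadamard--Perron theorem~\cite[Section~6.2]{katok}. Related comparisons appear in~\cite{jin,musat}, and the covering argument that follows it is from~\cite{panageas}. Descent directions built from a null vector of a factor appear in~\cite{nouiehed}. Closest to our gradient inequality are the results of Josz and Ouyang~\cite{joszouyang} and of Elhishi, Roux, and d'Aspremont~\cite{elhishi}, who obtain the exponent $3/4$ near the global minimizers of the centralized loss. To our knowledge, its extension to the network objective and to saddle points is new. Both extensions are needed to dispense with {\L}ojasiewicz's theorem here.

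Section~\ref{sec:general} contains the algorithmic and geometric arguments, and Section~\ref{sec:main} combines them into the main theorem. The gradient inequality is proved in Appendix~\ref{app}.

\section{General Analysis of DGD+LOCAL}
\label{sec:general}

Let $Y_j\in\R^{n\times m_j}$, $U^j\in\R^{n\times r}$, and $V_j\in\R^{m_j\times r}$, and let $V$ be the matrix obtained by stacking the $V_j$. The network is described by symmetric nonnegative weights $\widetilde w_{ji}$ with $\sum_i\widetilde w_{ji}=1$. We assume that the graph of positive weights is connected. With stepsize $\mu>0$, one iteration of DGD+LOCAL makes the simultaneous updates
\begin{equation}
U^j\leftarrow\sum_{i}\widetilde w_{ji}U^i-2\mu R_jV_j,\qquad
V_j\leftarrow V_j-2\mu R_j^\T U^j,
\qquad\text{where } R_j=U^jV_j^\T-Y_j .
\label{eq:alg}
\end{equation}
Write $z=(U^1,\dots,U^J,V_1,\dots,V_J)$, let $z(k)$ be the $k$th iterate, and put
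\[
X=[U^1V_1^\T\ \cdots\ U^JV_J^\T],\qquad R=X-Y=[R_1\ \cdots\ R_J].
\]
We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $Y^\dagger$ for the pseudoinverse. Fix $\rho>0$ and let $\B=\{z:\|z\|\le\rho\}$. Unless stated otherwise, constants in $O(\cdot)$ may depend on $Y$, the dimensions, the weights, $\mu$, and $\rho$, but not on the point $z\in\B$.

\subsection{Relation to Gradient Descent}

Following~\cite{zhu}, define
\[
g(z)=\|R\|^2+q,\qquad q=q(U^1,\dots,U^J)=\frac1{4\mu}\sum_{i,j}\widetilde w_{ji}\|U^j-U^i\|^2 .
\]
Then
\begin{equation}
\nabla_{U^j}g=2R_jV_j+\frac1\mu\sum_i\widetilde w_{ji}(U^j-U^i),\qquad
\nabla_{V_j}g=2R_j^\T U^j,
\label{eq:grad}
\end{equation}
so \eqref{eq:alg} is the map $F(z)=z-\mu\nabla g(z)$. We abbreviate $\gamma=\|\nabla g(z)\|$ throughout.

In a direction $\Delta=(D^1,\dots,D^J,E_1,\dots,E_J)$, the Hessian is
\begin{equation}
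\nabla^2g[\Delta,\Delta]=\sum_j\Big(2\|D^jV_j^\T+U^jE_j^\T\|^2+4\langle R_j,D^jE_j^\T\rangle\Big)+2q(D^1,\dots,D^J).
\label{eq:hess}
\end{equation}
On $\B$, the $j$th summand has absolute value at most $(2\rho^2+2\|R_j\|)(\|D^j\|^2+\|E_j\|^2)$ by Cauchy--Schwarz, and $\|R_j\|\le\rho^2/2+\|Y_j\|$. With $\omega=\max_j\sum_{i\ne j}\widetilde w_{ji}$, the last term is at most $(2\omega/\mu)\|\Delta\|^2$. Hence $\|\nabla^2g\|_2\le L:=3\rho^2+2\max_j\|Y_j\|+2\omega/\mu$ on $\B$. The condition $\mu L<1$ reads
\begin{equation}
\mu<\frac{1-2\omega}{3\rho^2+2\max_j\|Y_j\|}.
\label{eq:step}
\end{equation}

\subsection{Algorithmic Analysis}

Let $\Lambda$ be the finite set of all subset sums of the eigenvalues of $YY^\T$, listed with multiplicity. Wherever the gradient is small, the value of $g$ is very close to $\Lambda$.

\begin{prop}\label{prop:ineq}
There is a constant $C>0$ such that $\dist(g(z),\Lambda)^{3/4}\le C\|\nabla g(z)\|$ for all $z\in\B$.
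\end{prop}

The proof is given in Appendix~\ref{app}. Convergence now follows from a telescoping sum.

\begin{thm}\label{thm:conv}
Under \eqref{eq:step}, every trajectory contained in $\B$ converges to a critical point of $g$.
\end{thm}

\begin{proof}
Let $\gamma_k=\|\nabla g(z(k))\|$. Since $\B$ is convex and $\mu L<1$, Taylor's theorem gives $g(z(k+1))\le g(z(k))-\mu\gamma_k^2/2$. So $g(z(k))$ decreases to a limit $g_\infty\ge0$, and $\gamma_k\to0$. By Proposition~\ref{prop:ineq} and the finiteness of $\Lambda$, we have $g_\infty\in\Lambda$, and $e_k=g(z(k))-g_\infty$ satisfies $e_k^{3/4}\le C\gamma_k$ for large $k$. If some $e_k$ is zero, then $\gamma_k=0$ and the trajectory stops. Otherwise, concavity of the fourth root gives, for large $k$,
\begin{equation}
e_k^{1/4}-e_{k+1}^{1/4}\ge\frac{e_k-e_{k+1}}{4e_k^{3/4}}\ge\frac{\mu\gamma_k}{8C}=\frac{\|z(k+1)-z(k)\|}{8C}.
\label{eq:length}
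\end{equation}
The trajectory therefore has finite length. Its limit is critical because $\gamma_k\to0$.
\end{proof}

\begin{remark}
Any exponent below $1$ would serve in \eqref{eq:length}. A reader content to quote {\L}ojasiewicz's theorem, as is done in~\cite{zhu}, can therefore skip the appendix.
\end{remark}

\begin{thm}\label{thm:avoid}
Under \eqref{eq:step}, the initial points whose trajectories stay in $\B$ and converge to a strict saddle of $g$ form a Lebesgue null set.
\end{thm}

\begin{proof}
Let $\bar z\in\B$ be a strict saddle. The symmetric matrix $A=I-\mu\nabla^2g(\bar z)$ is positive definite and has an eigenvalue above $1$. Let $P$ project orthogonally onto the span of the eigenvectors with eigenvalues above $1$, and choose $\kappa>0$ so that these eigenvalues are at least $1+4\kappa$. Take an open ball $N$ around $\bar z$ on which the Jacobian of $F$ is within $\kappa$ of $A$ in spectral norm.

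Put $\phi(d)=\|Pd\|-\|(I-P)d\|$. If $z,z'\in N$ and $d=z-z'$, then $F(z)-F(z')$ is within $\kappa\|d\|$ of $Ad$. Since $\|d\|\le\|Pd\|+\|(I-P)d\|$,
\[
\phi\big(F(z)-F(z')\big)\ge(1+4\kappa)\|Pd\|-\|(I-P)d\|-2\kappa\|d\|\ge(1+2\kappa)\,\phi(z-z').
\]
Let $K_N$ be the Borel set of points whose entire trajectories lie in $N$. Any $z,z'\in K_N$ satisfy $\phi(z-z')\le0$, since otherwise $\phi$ would grow without bound along their trajectories. Thus $K_N$ meets each line parallel to a fixed nonzero vector in the range of $P$ at most once. By Fubini's theorem, $K_N$ is null.

Countably many of the balls $N$ cover the strict saddles in $\B$, and a trajectory converging to such a saddle enters one of the corresponding sets $K_N$. On $\B$ we have $\|F(z)-F(z')\|\ge(1-\mu L)\|z-z'\|$. So $F|_\B$ has a Lipschitz inverse, and preimages of null sets under it are null. The initial points in question lie in the countably many iterated preimages of the sets $K_N$.
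\end{proof}

\subsection{Geometric Analysis}

Because $q$ is a positive semidefinite quadratic form and the network is connected,
\begin{equation}
\nabla q=O(\sqrt q),\qquad \sqrt q=O(\|\nabla q\|),\qquad U^i-U^j=O(\sqrt q)\quad\text{for all } i,j.
\label{eq:q}
\end{equation}
Also, for any orthogonal projector $P$ on $\R^n$, the formulas \eqref{eq:grad} give
\begin{equation}
\sum_j\langle\nabla_{U^j}g,PU^j\rangle=2\langle R,PX\rangle+2q(PU^1,\dots,PU^J),\qquad
\sum_j\langle\nabla_{V_j}g,V_j\rangle=2\langle R,X\rangle.
\label{eq:pair}
\end{equation}
These identities show that a small gradient forces the nodes nearly to agree.

\begin{prop}\label{prop:cons}
On $\B$ we have $q=O(\gamma)$, and the matrices $U^i-U^j$, $R_jV_j$, and $R^\T U^j$ are $O(\sqrt\gamma)$ for all $i,j$. In particular, they all vanish at a critical point.
\end{prop}

\begin{proof}
Subtracting the two identities \eqref{eq:pair} with $P=I$ gives $2q\le\rho\gamma$. By \eqref{eq:q}, both $U^i-U^j$ and $\nabla q$ are $O(\sqrt\gamma)$. Since $\gamma$ is bounded on $\B$, \eqref{eq:grad} gives the same bound for $R_jV_j$ and for $R_i^\T U^j=R_i^\T U^i+R_i^\T(U^j-U^i)$.
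\end{proof}

The rank of $Y$ enters only in the next statement.

\begin{prop}\label{prop:saddle}
If $\rank(Y)\le r$, then every critical point of $g$ in $\B$ with $R\ne0$ is a strict saddle.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:cons}, all $U^j$ equal one matrix $U$, with $R^\T U=0$ and $RV=0$. Take unit vectors $a,b$ and $\sigma>0$ with $Rb=\sigma a$ and $R^\T a=\sigma b$. Then $U^\T a=0$ and $V^\T b=0$, and from $Y=UV^\T-R$ we get
\[
Yb=-\sigma a,\qquad YV=U(V^\T V).
\]
If $U$ and $V$ both had rank $r$, the range of $Y$ would contain the range of $U$ and the vector $a$ orthogonal to it, forcing $\rank(Y)>r$. So some unit vector $c$ has $Uc=0$ or $Vc=0$. In \eqref{eq:hess}, take every $D^j=s\,ac^\T$ and let the $E_j$ be the blocks of $t\,bc^\T$. This gives
\[
\nabla^2g[\Delta,\Delta]=2s^2\|Vc\|^2+2t^2\|Uc\|^2+4\sigma st .
\]
At least one of the two squares is absent, so the value is negative for suitable $s,t\in\R$.
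\end{proof}

\section{Analysis of Distributed Matrix Factorization}
\label{sec:main}

We can now state and prove the main result.

\begin{thm}\label{thm:main}
Let $\rank(Y)\le r$, let the weights be as in Section~\ref{sec:general} with $\omega<1/2$, and let $\mu>0$ satisfy \eqref{eq:step}. Every DGD+LOCAL trajectory that stays in $\B$ converges to a point $z^\star=(U^{1\star},\dots,U^{J\star},V_1^\star,\dots,V_J^\star)$, and the following hold.
\begin{itemize}
\item Consensus: the copies $U^{j\star}$ all equal one matrix $U^\star$.
\item Global optimality: unless $z(0)$ lies in a fixed Lebesgue null set, $U^\star(V^\star)^\T=Y$, so $(U^\star,V^\star)$ is a global minimizer of $\|UV^\T-Y\|^2$.
\end{itemize}
In particular, if $z(0)$ is drawn from a distribution with a density, both conclusions hold almost surely conditional on any event of positive probability on which the trajectory stays in $\B$.
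\end{thm}

\begin{proof}
By Theorem~\ref{thm:conv}, the trajectory converges to a critical point $z^\star\in\B$. By Proposition~\ref{prop:cons}, the copies agree there. If $R\ne0$ at $z^\star$, then $z^\star$ is a strict saddle by Proposition~\ref{prop:saddle}, so $z(0)$ belongs to the null set of Theorem~\ref{thm:avoid}. Under a density this set has probability zero, and it still does after conditioning on an event of positive probability.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~9]{zhu}. That result conditions on the iterates and their limit points lying in the open ball of radius $\rho$, and it assumes
\[
\mu<\frac{1-2\omega}{\max_j\big[(212+64\pi)\rho^2+34\|Y_j\|+(4+4\pi)\|Y_j\|^2/\rho^2\big]},
\]
which implies \eqref{eq:step}. Random initialization on a set of positive measure is understood here, as in the proof in~\cite{zhu}, to give null sets probability zero. Some such reading is necessary, since $z=0$ is a fixed point and is not optimal when $Y\neq0$.
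\end{remark}

\begin{remark}
The explicit exponent also gives a rate. In the proof of Theorem~\ref{thm:conv}, unless the trajectory stops, $e_{k+1}^{-1/2}-e_k^{-1/2}\ge(e_k-e_{k+1})/(2e_k^{3/2})\ge\mu/(4C^2)$ for large $k$. Hence $g(z(k))-g(z^\star)=O(k^{-2})$, and summing \eqref{eq:length} gives $\|z(k)-z^\star\|=O(k^{-1/2})$. These two constants depend on the trajectory.
\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:ineq}}
\label{app}

We first treat points where $g$ is small. We then show that any nearly critical point nearly minimizes the same problem with a part $\Pi Y$ of the data deleted, and we use a reflection to compare the two problems. For $J=1$, the first lemma is known~\cite{joszouyang,elhishi}.

\begin{lem}\label{lem:small}
There is $\delta\in(0,1]$ such that $g=O(\gamma^{4/3})$ at all points of $\B$ where $g\le\delta$. Both $\delta$ and the implied constant depend on $Y$ only through an upper bound on $\|Y^\dagger\|$.
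\end{lem}

\begin{proof}
Let $\sigma=\|R\|_2\le\sqrt\delta$. By \eqref{eq:grad}, $\nabla q=O(\gamma+\sigma)$, so $\sqrt g=O(\gamma+\sigma)$ by \eqref{eq:q}. If $\sigma\le\gamma$, then $g\le g^{2/3}=O(\gamma^{4/3})$. So assume $\sigma>\gamma$, in which case $g=O(\sigma^2)$ and $U^i-U^j=O(\sigma)$. The penalty terms in \eqref{eq:grad} cancel when summed over $j$, and $R_i^\T U^j=R_i^\T U^i+O(\sigma^2)$. Hence
\[
RV=O(\gamma),\qquad R^\T U^j=O(\gamma+\sigma^2).
\]
Take unit vectors with $Rb=\sigma a$ and $R^\T a=\sigma b$, and put $t=\sigma+\gamma/\sigma$. The last display shows that $V^\T b$ and $a^\T U^j$ are $O(t)$. Since $Y=U^1V^\T+O(\sigma)$, so are $Yb$ and $a^\T Y$. Therefore
\[
a^\T Yb=(a^\T Y)\,Y^\dagger\,(Yb)=O(t^2).
\]
Next, \eqref{eq:pair} with $P=aa^\T$, together with $q\ge0$, gives
\[
2\sigma\,a^\T Xb=2\langle R,aa^\T X\rangle\le\sum_j\langle\nabla_{U^j}g,aa^\T U^j\rangle=O(\gamma t)=O(\sigma t^2).
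\]
Thus $\sigma=a^\T Xb-a^\T Yb\le C_1(\sigma^2+\gamma^2/\sigma^2)$, with $C_1$ independent of $\delta$. Choosing $\delta$ so that $C_1\sqrt\delta\le1/2$ yields $\sigma^3\le2C_1\gamma^2$, and so $g=O(\sigma^2)=O(\gamma^{4/3})$.
\end{proof}

From here on, $A\approx A'$ means $A-A'=O(\sqrt\gamma)$. Every matrix below is bounded uniformly over $z\in\B$, so this relation is preserved by products.

\begin{lem}\label{lem:proj}
For each $z\in\B$ there is an orthogonal projector $\Pi$ on $\R^n$ that commutes with every $Y_jY_j^\T$ and satisfies
\[
\Pi U^j\approx0,\qquad \Pi Y_jV_j\approx0,\qquad \|\Pi Y\|^2\approx g(z).
\]
\end{lem}

\begin{proof}
Proposition~\ref{prop:cons} gives $R^\T U^j\approx0$ and $R_jV_j\approx0$. Since $Y_j=U^jV_j^\T-R_j$,
\begin{equation}
R^\T Y\approx-R^\T R\approx Y^\T R,\qquad R_jY_j^\T\approx-R_jR_j^\T\approx Y_jR_j^\T .
\label{eq:sym}
\end{equation}
Let $Q=YY^\dagger$ be the orthogonal projector onto the range of $Y$, and let $M=(RY^\dagger)^\T RY^\dagger$. Then $M$ is symmetric and $MQ=QM=M$. By \eqref{eq:sym} and $YY^\dagger Y=Y$, we have $MY\approx-(Y^\dagger)^\T R^\T Y\approx-QR$, and hence
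\begin{equation}
MY_jY_j^\T\approx-QR_jY_j^\T\approx-QY_jR_j^\T=-Y_jR_j^\T\approx R_jR_j^\T .
\label{eq:M}
\end{equation}
Summing over $j$ and transposing gives $YY^\T M\approx RR^\T$, so $MU^j\approx(YY^\T)^\dagger RR^\T U^j\approx0$. Then $MX\approx0$, so $M^2Y\approx-MR\approx MY$. Multiplying on the right by $Y^\dagger$ gives $M^2\approx M$.

The right side of \eqref{eq:M} is symmetric, so $MY_jY_j^\T-Y_jY_j^\T M\approx0$ for all $j$. These commutators define a fixed linear map on symmetric matrices, which is bounded below on the orthogonal complement of its kernel. Hence some symmetric $M'\approx M$ commutes exactly with every $Y_jY_j^\T$. Since $(M')^2\approx M'$, each eigenvalue of $M'$ is within $O(\sqrt\gamma)$ of $0$ or $1$. Rounding the eigenvalues gives an orthogonal projector $\Pi\approx M$. It is a polynomial in $M'$, so it also commutes with every $Y_jY_j^\T$.

Now $\Pi U^j\approx0$, and so $\Pi Y_jV_j=\Pi U^jV_j^\T V_j-\Pi R_jV_j\approx0$. Summing the traces in \eqref{eq:M} gives $\|\Pi Y\|^2\approx\|R\|^2\approx g(z)$.
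\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ineq}]
Since $g$ is bounded on $\B$, it suffices to consider points $z$ at which $\gamma$ is below a fixed threshold. Take $\Pi$ from Lemma~\ref{lem:proj}. It commutes with $YY^\T=\sum_jY_jY_j^\T$. Therefore $\lambda=\|\Pi Y\|^2=\tr(\Pi YY^\T)$ belongs to $\Lambda$, and the nonzero singular values of $Y'=(I-\Pi)Y$ are among those of $Y$. In particular, $\|(Y')^\dagger\|\le\|Y^\dagger\|$.

Put $\Pi_j=Y_j^\T(Y_jY_j^\T)^\dagger\,\Pi Y_j$. Because $\Pi$ commutes with $Y_jY_j^\T$, the matrix $\Pi_j$ is symmetric and satisfies $Y_j\Pi_j=\Pi Y_j$. It follows that $\Pi_j^2=\Pi_j$ and $(I-2\Pi)Y_j(I-2\Pi_j)=Y_j$. So the orthogonal reflection
\[
S:\quad U^j\mapsto(I-2\Pi)U^j,\qquad V_j\mapsto(I-2\Pi_j)V_j
\]
preserves both $g$ and $\B$. In particular, $\|\nabla g\|=\gamma$ at both ends of the segment from $z$ to $Sz$. By Lemma~\ref{lem:proj}, this segment has length $O(\sqrt\gamma)$. The third derivatives of $g$ are bounded on $\B$, so along the segment $\nabla g$ differs from its linear interpolant by $O(\gamma)$ and is thus itself $O(\gamma)$. The midpoint $\hat z=(z+Sz)/2\in\B$ therefore satisfies
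\begin{equation}
\nabla g(\hat z)=O(\gamma),\qquad g(z)-g(\hat z)=O(\gamma^{3/2}).
\label{eq:mid}
\end{equation}

Let $h$ be the function $g$ with $Y$ replaced by $Y'$. With $\Pi$ held fixed, expanding the square gives the identity
\[
g=\lambda+h-2\sum_j\langle\Pi U^j,\Pi Y_jV_j\rangle .
\]
At $\hat z$, whose blocks are $(I-\Pi)U^j$ and $(I-\Pi_j)V_j$, both factors of each inner product vanish. Hence $h(\hat z)=g(\hat z)-\lambda$ and $\nabla h(\hat z)=\nabla g(\hat z)$. By Lemma~\ref{lem:proj} and \eqref{eq:mid}, $h(\hat z)\approx0$. So for small $\gamma$, Lemma~\ref{lem:small} applies to $h$ at $\hat z$, with constants independent of $\Pi$, and gives $h(\hat z)=O(\gamma^{4/3})$. We conclude that
\[
\dist(g(z),\Lambda)\le|g(z)-\lambda|\le|g(z)-g(\hat z)|+h(\hat z)=O(\gamma^{4/3}).\qedhere
\]
\end{proof}

\end{document}
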